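# The Value of a Random Seed in Online Convex Optimization with Indicator Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When every change of decision carries a fixed charge, deterministic online convex optimization has regret of order $T^{2/3}$, while randomized algorithms achieve $\sqrt T$. We determine the rates in between. For **every** discrete distribution of the learner's random seed, we give the minimax dynamic regret, up to logarithmic and dimension factors, against piecewise-constant comparators and against comparators of bounded path length. The two classes value randomness differently. With the best seed on $k$ outcomes and comparator budget $n$, the rate is $n^{m/(2m+1)}T^{(m+1)/(2m+1)}$, where $m=2^k-1$ if $n$ counts constant pieces and $m=k$ if $n$ bounds the path length. In particular, one biased coin toss lowers static regret from $T^{2/3}$ to $T^{4/7}$. Two fair tosses on average give $\tilde O(\sqrt{T(1+P_T)})$ simultaneously for all path lengths $P_T$. We also determine the price of not knowing $P_T$ for every seed.

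## 1 Introduction

In Online Convex Optimization (OCO), a learner commits to $x_t\in\mathcal X$, then sees a convex loss $f_t$ and pays $f_t(x_t)$. Under an *indicator switching cost* it also pays $\lambda$ whenever $x_t\ne x_{t-1}$. Mhaisen and Iosifidis [1] recently obtained dynamic regret $\tilde O(\min\{\sqrt{T(S_T+1)},\,T^{2/3}(P_T+1)^{1/3}\})$ in this model, against comparators with $S_T$ switches and path length $P_T$.

Randomization is useless in ordinary OCO and under norm-based movement costs, because the learner can play its mean. Under indicator costs it is essential. A deterministic learner with $N$ switches suffers regret of order $T/\sqrt N$ [2], which balances the switching cost at $T^{2/3}$. The algorithm of [1], like its static predecessors [3–5], avoids this barrier by drawing fresh randomness in every round. This leads to our question: *how much regret does a given source of randomness save, and does the answer depend on the comparator class?*

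The question also has a deterministic reading. Suppose a model is deployed at several sites, and site $i$ accounts for a share $\pi_i$ of the loss and of the redeployment overhead. The total cost equals the expected cost of a learner that follows site $i$ with probability $\pi_i$. Our results therefore give the minimax regret of every such fleet, even against an adversary who sees all of its decisions.

### 1.1 Contributions

We work under two assumptions.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $1$.

**Assumption 2.** The losses are convex, $1$-Lipschitz and fixed in advance. Each $f_t$ is revealed in full after round $t$.

Other diameters and Lipschitz constants follow by rescaling. In the upper bounds we subtract $\min f_t$, so that $0\le f_t\le1$. For $\lambda>0$, the regret against $u_1,\dots,u_T\in\mathcal X$ is

$$\mathcal R^{\mathbf 1}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big)+\lambda\sum_{t=2}^T\mathbf 1\{x_t\ne x_{t-1}\}.$$

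Let $S_T=\sum_{t\ge2}\mathbf 1\{u_t\neq u_{t-1}\}$ and $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$. A *budget* is an integer $n\ge1$ with $(1+\lambda)n\le T$. It defines the classes
$$\mathcal U_S=\{S_T\le n-1\}\subseteq\mathcal U_P=\{P_T\le n\}.$$

A *seed* is a finite or countable distribution $\pi_1\ge\pi_2\ge\cdots$, with tails $\bar\pi_i=\sum_{l>i}\pi_l$. A *$\pi$-learner* draws $i\sim\pi$ once and runs a deterministic algorithm indexed by $i$. Let $V_S(\pi)$ and $V_P(\pi)$ be the minimax values of $\mathbb E\mathcal R^{\mathbf 1}_T$ over $\pi$-learners, on $\mathcal U_S$ and $\mathcal U_P$ respectively. The letters $c,C$ denote positive universal constants. The notations $\tilde O,\tilde\Theta$ hide factors polynomial in $d$ and $\log T$.

**The minimax regret of every seed.** Put $\nu=\lambda n/T$ and $\rho_0=\sqrt{(1+\lambda)n/T}$. For $a\in\{1,2\}$, let $\rho_a(\pi)$ be the least $\rho\ge\rho_0$ such that

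$$\nu\,\pi_i\le\rho^{3-a}(\bar\pi_i+\rho)^a\qquad\text{for all }i.\tag{1}$$

Note that $\rho_2\le\rho_1\le1$.

**Theorem 1.** *For every domain, seed and budget,*

$$c\,\rho_2T\le V_S(\pi)\le Cd^2(\log T)^3\rho_2T,\qquad c\,\rho_1T\le V_P(\pi)\le C\sqrt d\,(\log T)^2\rho_1T .$$

**An exponential separation of the comparator classes.** Optimizing over the seed gives the following rates.

**Corollary 2.** *(a) Over seeds with at most $k$ outcomes, the least regret is $\tilde\Theta\big(T(\rho_0+\nu^{m/(2m+1)})\big)$, with $m=2^k-1$ on $\mathcal U_S$ and $m=k$ on $\mathcal U_P$.*

*(b) With $B$ fair bits, the minimax regret on both classes is $\tilde\Theta\big(T(\rho_0+(2^{-B}\nu)^{1/3})\big)$.*

For $\lambda=1$, part (a) reads as follows. The last column takes $d$ fixed and $n\le T^{1-\Omega(1)}$.

| | $k=1$ | $k=2$ | $k=3$ | outcomes needed for $\tilde O(\sqrt{nT})$ |
|---|---|---|---|---|
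| $\mathcal U_S$ | $n^{1/3}T^{2/3}$ | $n^{3/7}T^{4/7}$ | $n^{7/15}T^{8/15}$ | $(1+o(1))\log_2\log T$ |
| $\mathcal U_P$ | $n^{1/3}T^{2/3}$ | $n^{2/5}T^{3/5}$ | $n^{3/7}T^{4/7}$ | $\Theta(\log T/\log\log T)$ |

**Unknown path length.** Define
$$\Gamma_\pi(\rho)=1+\max_i\frac{\pi_i}{\bar\pi_i+\rho}.$$
For each $\rho\in[1/T,1]$, a single $\pi$-learner achieves
$$\mathbb E\mathcal R^{\mathbf 1}_T\le\rho T+\tilde O\Big(\sqrt{(1+\lambda\Gamma_\pi(\rho))\,T(1+P_T)}\Big)$$
against all comparators (Theorem 9). On a Euclidean ball with $d\ge2$, this tradeoff is optimal (Theorem 11).

For example, toss a fair coin until it shows heads, stopping after at most $\lceil\frac12\log_2T\rceil$ tosses. This seed has $\Gamma_\pi(T^{-1/2})\le2$, so the regret is $\tilde O(\sqrt{(1+\lambda)T(1+P_T)})$. Whether this rate is attainable, even with unlimited randomness, was left open in [1].

**Limitation.** Our algorithms use nets of size $T^{O(d)}$, and we do not claim an optimal dependence on $d$. The guarantees concern the average over the seed, so an individual outcome may have much larger regret. The lower bound on $\mathcal U_S$ uses linear losses. The one on $\mathcal U_P$ uses hinge losses, and smoothness might improve that rate.

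### 1.2 Overview of the approach

**Base layer.** A deterministic procedure maintains distributions $p_t$ on $\mathcal X$ whose weights change at a relative rate of about $\eta$. To obtain regret $\tilde O(\rho T)$ we need $\eta\approx n/(\rho T)$.

**Tier layer.** We group the seed's outcomes into tiers of probabilities $w_1\ge w_2\ge\cdots$ and split $p_t$ among them. Each tier plays the barycenter of its share, which is safe by Jensen's inequality. Tier $j$ can stand still while tier $j+1$ absorbs the changes in $p_t$, which lasts about $w_{j+1}/\eta$ rounds. Its switching cost per round is thus $\lambda\eta w_j/w_{j+1}$. Requiring this to be at most $\rho$ gives (1) with $a=1$.

On $\mathcal U_S$ the switches can pay for themselves. We arrange that, apart from occasional timeouts, tier $j$ switches only after the normalized mean of $p_t$ has moved by about $w_{j+1}$. The lighter tiers bet that this movement continues, and they earn about $w_{j+1}^2/\eta$ by the time of the switch. Requiring these earnings to cover $\lambda w_j$ gives (1) with $a=2$. On $\mathcal U_P$ the adversary defeats such bets by working at a small spatial scale, where little can be earned.

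## 2 The base learners

**Setup.** For a finitely supported signed measure $\sigma$, write $\sigma(f)=\int f\,d\sigma$. Its mass is $\sigma(1)$ and its barycenter is $\int x\,d\sigma/\sigma(1)$. Inequalities between measures are pointwise. Each distribution $p_t$ below is a deterministic function of the losses before round $t$.

Let $J=\lceil\log_2T\rceil$. For $0\le j\le J$, let $\mathcal N_j\subset\mathcal X$ be a maximal set with pairwise distances greater than $2^{-j}$. It covers $\mathcal X$ at radius $2^{-j}$. Moreover $|\mathcal N_0|=1$, and $|\mathcal N_J|\le(5T)^d$ by a volume comparison.

We use Fixed Share [6] with the linear update of [7]. On a finite set $\mathcal Z$, the algorithm $\mathrm{FS}(\eta)$ starts from the uniform distribution and sets

$$p_{t+1}(z)=(1-\eta^2)\,p_t(z)\big[1+\eta\,(p_t(\ell_t)-\ell_t(z))\big]+\eta^2/|\mathcal Z|.\tag{2}$$

**Lemma 3 (Fixed Share).** *Let $0<\eta\le1/4$ and $\max\ell_t-\min\ell_t\le1$. Then*
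$$p_t(z)\ge\frac{\eta}{2|\mathcal Z|},\qquad(1-2\eta)p_t\le p_{t+1}\le(1+3\eta)p_t.$$
*For every interval $I$ and every $z\in\mathcal Z$,*
$$\sum_{t\in I}\big(p_t(\ell_t)-\ell_t(z)\big)\le\frac{\log(2|\mathcal Z|/\eta)}\eta+3\eta|I|.$$

On $\mathcal U_S$ we run $\mathrm{FS}(\eta)$ on $\mathcal N_J$. On $\mathcal U_P$ we chain copies of it across the nets and aggregate over learning rates.

**Lemma 4 (Chained learner).** *For each $\Lambda\in[1,T]$ there are a finite multiset $\mathcal Z$ of points of $\mathcal X$, fixed rates $\epsilon:\mathcal Z\to[0,1]$, and distributions $p_t$ on $\mathcal Z$ with $p_{t+1}\ge(1-\epsilon)p_t$, such that for all comparators*
$$\sum_{t=1}^T\big(p_t(f_t+\Lambda\epsilon)-f_t(u_t)\big)\le C(\log T)^{3/2}\sqrt{d\Lambda T(1+P_T)}.$$

## 3 Tiered framework

**Grouping the outcomes.** All outcomes in one tier run the same algorithm.

**Lemma 5 (Tiers).** *Let $\rho\in[1/T,1)$. The outcomes of $\pi$ can be partitioned into $K\le J$ tiers, of probabilities $w_1\ge\dots\ge w_K$, such that $w_1\ge\frac12$ and the following hold for all $j\le K$, with $w_{K+1}=\rho/2$:*

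1. *$w_j\le2^{1-j}$ and $\sum_{l=j}^Kw_l\le2w_j$;*
2. *$w_j\le8\,\Gamma_\pi(\rho)\,w_{j+1}$;*
3. *if $\rho=\rho_2(\pi)$, then $\nu w_j\le64\rho\,w_{j+1}^2$.*

Tier $K+1$ is fictitious and accounts for an error of order $\rho$ per round.

Both algorithms below deterministically compute one action per tier. The learner plays the action of the tier that contains its seed. Whenever a tier is refreshed, so are all later tiers. We say that the first refreshed tier *leads* that round. By Lemma 5(1),

$$\text{a round led by tier }j\text{ has expected switching cost at most }2\lambda w_j.\tag{3}$$

Write $\mathrm{Cost}$ for the expected total loss plus switching cost.

**Tiers with deadlines.** For the distributions of Lemma 4 and $s\le e$, let $p_{s\to e}=(1-\epsilon)^{e-s}p_s$. This is the part of $p_s$ that is certain to survive until round $e$.

> **Algorithm 1.** Set $Z=1+\rho/2$, $e_0=T$ and $e_1=\dots=e_K=0$. In round $t$, go through $j=1,\dots,K$ and refresh each tier with $e_j<t$:
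>
> 1. Set $s_j=t$. Let $e_j$ be the largest integer $e\in[t,e_{j-1}]$ with $Zp_{t\to e}(1)\ge w_1+\dots+w_j$.
> 2. Let $\sigma_j$ be the multiple of $Zp_{t\to e_j}-\sum_{l<j}\sigma_l$ that has mass $w_j$.
>
> Tier $j$ plays the barycenter of $\sigma_j$.

**Lemma 6.** *Algorithm 1 is well defined, and*
$$\mathrm{Cost}\le\sum_{t=1}^Tp_t\big(f_t+32K\lambda\Gamma_\pi(\rho)\,\epsilon\big)+\rho T/2 .$$

**Tiers with momentum.** Now let $p_t$ be $\mathrm{FS}(\eta)$ on $\mathcal N_J$ with losses $f_t$. For $j\le K$ set
$$\delta_j=2\sqrt{\lambda\eta w_j},\qquad H_j=\frac{\sqrt{w_j}}{8\eta},\qquad\gamma_{j+1}=6K\delta_j .$$

The algorithm keeps refresh times $s_1\le\dots\le s_K$, initially all $1$. An *epoch* is a maximal interval on which $s_1$ is constant. Within an epoch, put $p=p_{s_1}$. Choose an affine bijection $\phi$ from the affine hull of $\mathcal N_J$ onto $\mathbb R^{d'}$, $d'\le d$, such that
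$$p(\phi)=0,\qquad p(\phi\phi^\top)=I.$$
It exists because $p$ has full support. Write $\mu_t=p_t(\phi)$.

> **Algorithm 2.** In round $t$:
>
> 1. Find the least $j\le K$ with $\|\mu_t-\mu_{s_j}\|>\delta_j$ (a *move*) or $t-s_j>H_j$ (a *timeout*). If there is one, set $s_j=\dots=s_K=t$. If $j=1$, recompute $p$, $\phi$ and $\mu_t$.
> 2. Form the bet and the signed target measure:
> $$v_t=\sum_{j=1}^K(\mu_t-\mu_{s_j}),\qquad\tilde p_t=\big(1+\langle v_t,\phi-\mu_t\rangle\big)p_t,\qquad y_t=\tilde p_t(\phi).$$
> 3. With $s_{K+1}=t$, split the target:
> $$\sigma_j=\big(\gamma_j\|\phi\|+\langle y_{s_j}-y_{s_{j-1}},\phi\rangle\big)p\quad(2\le j\le K+1),\qquad\sigma_1=\tilde p_t-\sum_{j=2}^{K+1}\sigma_j .$$
> 4. Tier 1 plays the projection $x^1$ of the barycenter of $\sigma_1$ onto $\mathcal X$. For $2\le j\le K$, tier $j$ plays the barycenter $x^j$ of the measure obtained from $\sigma_j$ by adding mass $w_j-\sigma_j(1)$ at $x^1$.

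**Lemma 7.** *Suppose that*
$$(1+\lambda)\eta\le\frac{\rho}{10^4dK^2},\qquad\lambda\eta w_j\le\frac{64\,w_{j+1}^2}{10^4dK^2}\quad(j\le K).\tag{4}$$
*Then Algorithm 2 is well defined, and $\mathrm{Cost}\le\sum_tp_t(f_t)+6\rho T$.*

## 4 Regret guarantees

Theorem 1 is the combination of Theorems 8, 9 and 10. A constant action has regret at most $T$, so in the upper bounds we may assume $\rho<1$.

### 4.1 Piecewise-constant comparators

**Theorem 8.** $V_S(\pi)\le Cd^2(\log T)^3\rho_2T$.

*Proof.* Run Algorithm 2 with $\rho=\rho_2$ and $\eta=n/(10^4dK^2\rho T)$. The first condition in (4) follows from $\rho\ge\rho_0$, and the second from Lemma 5(3). Round the comparator to $\mathcal N_J$ and apply Lemma 3 to each of its at most $n$ pieces. Together with Lemma 7, this gives
$$\mathbb E\mathcal R^{\mathbf 1}_T\le\frac{n\log(2|\mathcal N_J|/\eta)}{\eta}+3\eta T+1+6\rho T.$$
The logarithm is $O(d\log T)$, and $n/\eta=10^4dK^2\rho T$. ∎

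### 4.2 Path-varying comparators

**Theorem 9.** *For every $\pi$ and $\rho\in[1/T,1]$, some $\pi$-learner satisfies, for all comparators,*
$$\mathbb E\mathcal R^{\mathbf 1}_T\le\rho T+C(\log T)^2\sqrt{d\,(1+\lambda\Gamma_\pi(\rho))\,T(1+P_T)}.$$
*In particular, $V_P(\pi)\le C\sqrt d(\log T)^2\rho_1T$.*

*Proof.* Let $\Lambda=1+32K\lambda\Gamma_\pi(\rho)$. If $\Lambda\le T$, combine Lemmas 4 and 6. Otherwise a constant action meets the bound. For the last claim take $\rho=\rho_1$. Then (1) and $\rho\ge\rho_0$ give $(1+\lambda\Gamma_\pi(\rho))n/T\le2\rho^2$. ∎

### 4.3 Matching lower bounds

**Theorem 10.** *On every domain, $V_S(\pi)\ge c\rho_2T$ and $V_P(\pi)\ge c\rho_1T$.*

**Theorem 11 (Price of adaptivity).** *Let $\mathcal X$ be a Euclidean ball with $d\ge2$. Suppose a $\pi$-learner guarantees $\mathbb E\mathcal R^{\mathbf 1}_T\le\rho T$ against fixed comparators. Then, for every budget $n$, its worst-case regret on $\mathcal U_P$ is at least*
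$$c\min\Big\{T,\sqrt{(1+\lambda\Gamma_\pi(\rho))\,nT}\Big\}.$$

Both proofs, given in Appendix A, cut the seed at an index $i$. Each switch among the first $i$ outcomes costs at least $\lambda\pi_i$, so the adversary treats these outcomes as one deterministic learner. Truncating the losses at $-r$ limits the gain of all other outcomes to $r\bar\pi_i$ per round.

For example, take $\lambda=1$. A deterministic learner that knows $n$ achieves $\tilde O(n^{1/3}T^{2/3})$. If it must also keep its static regret at $O(T^{2/3})$, it suffers linear regret once $n\ge T^{2/3}$.

## 5 Related work

**Lazy OCO.** With $N$ switches, the static regret against adaptive adversaries is $\Theta(T/\sqrt N)$ [2]. Against oblivious adversaries, randomized algorithms achieve $\tilde O(\sqrt T+T/N)$ [3–5], and [5] has a better dependence on dimension than ours. These results are the static endpoints of Theorem 1. Our lower bounds extend the threshold and orthogonal adversaries of [2]; the latter goes back to [8]. What we add to them is the cut of the seed and the choice of spatial scale. The surviving mass in Algorithm 1 is the idea behind the Shrinking Dartboard [9].

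**Moving comparators and switching costs.** The rate $\sqrt{T(1+P_T)}$ is optimal without switching costs [10] and with norm-based ones [11]. We take the indicator model and the two comparator classes from [1], whose algorithm is efficient and strongly adaptive. Lemma 4 adapts algorithmic chaining [12] to moving comparators. Its master charges each expert for its own instability, as in [1, 11].

**Limited randomness.** Barely random algorithms were introduced in competitive analysis [13]. The closest work in spirit is by Cosson and Massoulié [14], who also identify a seed with a team of deterministic agents. They show that a uniform seed on $N^2$ outcomes preserves the competitive ratio of an $N$-point metrical task system up to a factor $2$. We study additive regret and arbitrary seeds. Unequal probabilities are what produce the hierarchies in Corollary 2(a).

Assigning frequent corrections to rare outcomes resembles randomized multilevel estimation [15]. The identity that accounts for our bets is standard in pathwise martingale inequalities [16]. The static exponents $1/(2-2^{-k})$ also occur in batched bandits [17], where the limited resource is the number of rounds of feedback.

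# Appendix

**Contents.**

- Appendix A: lower bounds.
- Appendix B: proofs for the base learners.
- Appendix C: tiers and optimal seeds.
- Appendix D: proofs for the tiered framework.

## A Lower bounds

Choose $x^\pm\in\mathcal X$ at distance $1$, and let
$$\chi(x)=\big\langle x^+-x^-,\;x-\tfrac12(x^++x^-)\big\rangle.$$
Then $|\chi|\le\frac12$ on $\mathcal X$, and $\chi$ maps the segment $[x^-,x^+]$ isometrically onto $[-\frac12,\frac12]$. In every construction, unused rounds at the end have zero loss and a stationary comparator. We often use $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

We begin with a standard blocking argument.

**Lemma 12.** *Every randomized learner has worst-case regret at least $\rho_0T/6$ on $\mathcal U_S$.*

*Proof.* Let $\ell=\lfloor\lambda\rfloor+1$ and $q=\lfloor T/(n\ell)\rfloor\ge1$. Use $n$ segments, each made of $q$ blocks of length $\ell$. Each block repeats the loss $g\chi$ for an independent uniform sign $g$.

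Holding the first action of a block has expected loss zero. Switching inside the block saves at most $\ell-1\le\lambda$ and costs at least $\lambda$. So the learner's expected cost is nonnegative. By Khintchine's inequality, the best of $x^\pm$ gains at least $\frac\ell2\sqrt{q/2}$ per segment in expectation. The total is at least $\sqrt{n\ell T}/4\ge\rho_0T/6$. ∎

### A.1 Proof of Theorem 10

Take $a=2$ for $\mathcal U_S$ and $a=1$ for $\mathcal U_P$. By Lemma 12 we may assume $\rho_a>\rho_0$. Fix $\rho\in[\rho_0,\rho_a)$. It suffices to force regret $c\rho T$.

Some index $i$ violates (1). With $\kappa=\lambda\pi_i$ and $b=\bar\pi_i+\rho$, this says
$$\kappa n/T>\rho^{3-a}b^a.\tag{5}$$
In particular $\rho^2b<\rho_0^2$, so Lemma 12 suffices if $b>1/32$. Assume $b\le1/32$, and set
$$r=\tfrac12(\rho/b)^{2-a},\qquad M=\Big\lfloor\frac n{2r}\Big\rfloor,\qquad L=\Big\lfloor\frac TM\Big\rfloor,\qquad A=\Big\lfloor\frac{\rho T}n\Big\rfloor .$$
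Since $\rho\le\rho/b\le2r\le1$ and $n\le\rho^2T$, the integers $M,L,A$ are positive. By (5), $A\le\kappa/(2rb^2)$.

**The adversary.** Call the outcomes $l\le i$ *heavy*. Let $x_t^l$ be the action under outcome $l$, and put $h_t=\sum_{l\le i}\pi_l\chi(x_t^l)$. We use the losses
$$f_t=\max\{g_t\chi,-r\},\qquad g_t\in\{\pm1\}.$$
The expected loss in round $t$ is at least $g_th_t-rb$.

There are $M$ segments. Within a segment, let $Y$ be the sum of the signs played so far. The segment ends after $L$ rounds, or as soon as $|Y|=A$.

A new *stretch* begins in the first round of a segment and whenever a heavy outcome switches. Thus $h_t$ has a constant value $h$ on each stretch. At the start of a stretch, choose a sign $g$ with $g(h+rY/A)\ge0$, and keep it throughout the stretch. The adversary can simulate the deterministic algorithms in advance, so this loss sequence is oblivious.

**One segment.** A stretch of length $\ell$ takes $Y$ to $Y'=Y+g\ell$, and
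$$g\ell h\ge-\frac{rg\ell Y}A=\frac r{2A}\big(\ell^2+Y^2-Y'^2\big).$$
Every stretch except the first costs at least $\kappa$ in switching.

Now let $Y$ denote the final sum. The comparator on $[x^-,x^+]$ with $\chi(u)=-r\operatorname{sign}Y$ has total loss $-r|Y|$. Hence the regret of the segment is at least
$$\sum_{\text{stretches}}\Big(\frac{r\ell^2}{2A}+\kappa-rb\ell\Big)-\kappa+r|Y|-\frac{rY^2}{2A}.$$
The AM–GM inequality and $A\le\kappa/(2rb^2)$ give $r\ell^2/(2A)+\kappa\ge2rb\ell$. Since $|Y|\le A$, the last two terms total at least $r|Y|/2$. By the stopping rule, the segment has regret at least $r\min\{bL,A/2\}-\kappa$.

**Summing.** We have $Mr\ge n/4$, $A\ge\rho T/(2n)$, $ML\ge T/2$ and $rb\ge\rho/2$. Also $M\kappa\le\lambda n/(2r)\le b\rho T$. So the total regret is at least
$$\rho T/16-b\rho T\ge\rho T/32.$$
The comparator has path length at most $2rM\le n$. When $a=2$, it has at most $M=n$ pieces, and the losses are linear because $r=\frac12$. ∎

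### A.2 Proof of Theorem 11

Center the ball at the origin. Since $\Gamma_\pi$ is nonincreasing, we may take $\rho T$ to be exactly the learner's worst-case static regret. This is positive by Lemma 12.

Let $i$ attain the maximum in $\Gamma_\pi(\rho)$. Define $\kappa$, $b$ and the heavy outcomes as above, and set $\tau=\min\{1,\sqrt{\kappa n/(bT)}\}$. By Lemma 12 it suffices to force regret $c\tau T$.

If $\tau\le3\rho_0$, Lemma 12 does this. If $\tau\le8\rho$, fixed comparators do. In the remaining case $b<1/8$ and $\tau>n/T$. Put $r=\min\{\frac12,\tau/(16b)\}$, so that
$$r\ge\tau/2,\qquad\rho/2\le rb\le\tau/16.$$

Use $M=\lfloor n/(2r)\rfloor\le T$ segments of exactly $L=\lfloor T/M\rfloor$ rounds, with losses $\max\{\langle g_t,x\rangle,-r\}$. Let $h_t=\sum_{l\le i}\pi_lx^l_t$, and let $Y$ be the running sum of the vectors $g_t$ in the segment. At the start of each stretch choose a unit vector $g\perp h_t$ with $\langle g,Y\rangle\ge0$, and keep it throughout the stretch.

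Let $N$ count the rounds in which a heavy outcome switches. The learner's expected cost is at least $\kappa N-rbT$, while the origin has zero loss. The static guarantee therefore gives $\kappa N\le(\rho+rb)T\le3rbT$. Since $M\ge n/(4r)$,
$$1+N/M\le1+12r^2/\tau^2\le16r^2/\tau^2.$$

A segment with $N'$ stretches ends with $\|Y\|^2\ge\sum\ell^2\ge L^2/N'$. On that segment, the comparator $-rY/\|Y\|$ gains $r\|Y\|$. There are at most $N+M$ stretches in all. By convexity of $x\mapsto x^{-1/2}$, the comparator gains at least
$$\frac{rML}{\sqrt{1+N/M}}\ge\frac{\tau T}8.$$
Its path length is at most $2rM\le n$, and the regret is at least $\tau T/8-rbT\ge\tau T/16$. ∎

## B Proofs for the base learners

### B.1 Proof of Lemma 3

Update (2) preserves total mass and gives $p_{t+1}(z)\ge(1-2\eta)p_t(z)+\eta^2/|\mathcal Z|$. This proves the lower ratio bound and, by induction, the floor $\eta/(2|\mathcal Z|)$. The floor gives $\eta^2/|\mathcal Z|\le2\eta p_t(z)$, and hence the upper ratio bound.

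Using $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$, we obtain
$$\log\frac{p_{t+1}(z)}{p_t(z)}\ge\eta\big(p_t(\ell_t)-\ell_t(z)\big)-3\eta^2.$$
Sum over $I$. By the floor, the left side totals at most $\log(2|\mathcal Z|/\eta)$. ∎

### B.2 Proof of Lemma 4

**One learning rate.** Regard the points of $\mathcal N_j$ as the nodes of level $j$. For $j<J$, the children of $z\in\mathcal N_j$ are the points of $\mathcal N_{j+1}$ within distance $3\cdot2^{-j}$ of $z$. There is at least one, and there are at most $13^d$ by a volume comparison.

Each node $z$ keeps a distribution $q_t^z$ on $\mathcal N_J$. At level $J$ it is the point mass at $z$. At level $j<J$ it is a mixture of the children's distributions, with weights given by $\mathrm{FS}(\eta)$ on the losses $q_t^{z'}(f_t)/(12\cdot2^{-j})$. All descendants of $z$ lie within $6\cdot2^{-j}$ of it, so Lemma 3 applies.

Let $p_t^\eta$ be the distribution at the root. Each path from the root has $J$ edges, so $p_{t+1}^\eta\ge(1-2J\eta)p_t^\eta$.

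Given a comparator, let $z_j(1)\in\mathcal N_j$ be nearest to $u_1$. Keep this point until its distance from $u_t$ exceeds $2^{1-j}$, then replace it by a nearest point, and continue in this way. Between replacements the comparator travels at least $2^{-j}$, so $z_j(t)$ changes at most $2^jP_T$ times.

By the triangle inequality, $z_{j+1}(t)$ is a child of $z_j(t)$. The horizon splits into at most $1+3\cdot2^jP_T$ intervals on which this pair is constant. Apply Lemma 3 on those intervals and telescope over $j$:
$$\sum_t\big(p_t^\eta(f_t)-f_t(u_t)\big)\le2+\sum_{j=0}^{J-1}12\cdot2^{-j}\Big[(1+3\cdot2^jP_T)\frac{\log(2\cdot13^d/\eta)}\eta+3\eta T\Big].\tag{6}$$

**Aggregation.** Let $\mathcal H=\{2^{-l}/(4J\Lambda):0\le l\le J\}$ and $\eta_0=1/(4\sqrt{\Lambda T})$. Run $\mathrm{FS}(\eta_0)$ on $\mathcal H$ with the losses $\frac12(p_t^\eta(f_t)+2J\Lambda\eta)\in[0,1]$.

Let $p_t$ be the resulting joint distribution on $\mathcal Z=\mathcal H\times\mathcal N_J$, and set $\epsilon(\eta,z)=2J\eta+2\eta_0$. Then $p_{t+1}\ge(1-\epsilon)p_t$ and $\Lambda\epsilon\le1$. By Lemma 3 and (6), for each $\eta\in\mathcal H$ the sum in Lemma 4 is at most
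$$C\sqrt{\Lambda T}\log T+CJ\Big(\frac{(1+P_T)\,d\log T}\eta+\Lambda\eta T\Big).$$

The minimizer $\eta^*=\sqrt{(1+P_T)d\log T/(\Lambda T)}$ is at least $\min\mathcal H$. If it is at most $\max\mathcal H$, a grid point within a factor $2$ of it proves the claim. Otherwise $J\Lambda\eta^*T>T/4$, and the trivial bound $2T$ proves it. ∎

## C Tiers and optimal seeds

### C.1 Proof of Lemma 5

Set $i_0=0$ and $\theta_0=1$. While $\theta_{j-1}>\rho$, let $i_j$ be the least index with $\bar\pi_{i_j}\le\theta_{j-1}/2$, and put $\theta_j=\bar\pi_{i_j}$. The process stops after $K\le J$ steps, with $\theta_K\le\rho$.

Tier $j$ consists of the outcomes $i_{j-1}<i\le i_j$. The outcomes beyond $i_K$ are added to tier 1. Then
$$\theta_{j-1}/2\le w_j\le\sum_{l=j}^Kw_l\le\theta_{j-1}\le2^{1-j}.$$
Together with $\theta_j\le\theta_{j-1}/2$, this proves monotonicity, $w_1\ge\frac12$ and item 1.

Fix $j$, and write $i=i_j$ and $b=\bar\pi_i+\rho$. Minimality of $i$ gives $w_j\le\theta_{j-1}\le2(\pi_i+\bar\pi_i)$. We also have $b\le4w_{j+1}$, because $b\le2\theta_j$ if $j<K$ and $b\le2\rho$ if $j=K$. Item 2 follows.

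If $\rho=\rho_2$, then (1) and $\nu\le\rho^2$ give
$$\nu w_j\le2(\rho b^2+\rho^2b)\le4\rho b^2\le64\rho w_{j+1}^2.\qquad∎$$

### C.2 Proof of Corollary 2

For the uniform seed on $2^B$ outcomes, the last index is the binding one in (1). It requires $\rho^3\ge2^{-B}\nu$, which proves (b).

For (a), let $m=1+a+\dots+a^{k-1}$. For a given $\rho$, write $Q=\rho^2/\nu$.

**Lower bound.** Let $\pi$ have at most $k$ outcomes. Take $\rho=\rho_a(\pi)$ and $x_i=(\bar\pi_i+\rho)/\rho$. Then $x_k=1$, $x_0\ge1/\rho$ and $Q\ge1$. By (1),
$$x_{i-1}\le x_i+Qx_i^a\le2Qx_i^a.$$
Iterating gives $1/\rho\le(2Q)^m$, so $\rho\ge\nu^{m/(2m+1)}/\sqrt2$.

**Upper bound.** Let $\rho=\max\{\rho_0,2\nu^{m/(2m+1)}\}$. We may assume $\rho\le1$, since $\rho_a\le1$ for every seed. Then $Q\ge4$ and $x_0:=1+1/\rho\le Q^m$. For $1\le i\le k$ define
$$x_i=\max\{1,(x_{i-1}/Q)^{1/a}\},\qquad\pi_i=\rho\,(x_{i-1}-x_i).$$
Induction gives $x_k=1$. Hence $\pi$ sums to one and $\bar\pi_i+\rho=\rho x_i$. For each $i$, either $x_i=1$ or $x_i\le x_{i-1}/4$, so $\pi$ is nonnegative and nonincreasing. Finally,
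$$\nu\pi_i\le\nu\rho\,x_{i-1}\le\rho^3x_i^a,$$
which is (1). Theorem 1 completes the proof. ∎

## D Proofs for the tiered framework

### D.1 Proof of Lemma 6

The measure $p_{s\to e}$ is nonincreasing in $e$ and nondecreasing in $s\le e$. The deadlines satisfy $e_j\le e_{j-1}$, so refreshing a tier refreshes all later ones.

**Feasibility.** We maintain the invariant $\sum_{l\le j}\sigma_l\le Zp_{s_j\to e_j}$. When tier $j$ is refreshed in round $t$, the choice $e=t$ is admissible, so $e_j$ exists. For $j>1$,
$$\sum_{l<j}\sigma_l\le Zp_{s_{j-1}\to e_{j-1}}\le Zp_{t\to e_j}.$$
The measure in step 2 is therefore nonnegative. Its mass is at least $w_j$ by step 1. So $\sigma_j\ge0$, and the invariant holds for $j$.

**Loss.** The invariant for $j=K$ gives $\sum_j\sigma_j\le Zp_t$. By Jensen's inequality, the expected loss in round $t$ is at most
$$\sum_j\sigma_j(f_t)\le p_t(f_t)+\rho/2.$$

**Switches.** Suppose tier $j$ leads round $t\ge2$ and was last refreshed in round $s$. Its old deadline $t-1$ was smaller than $e_{j-1}$. By maximality of that deadline,
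$$Zp_{s\to t}(1)<w_1+\dots+w_j\le Z-w_{j+1}.$$
Since $Z\le2$,
$$\frac{w_{j+1}}2\le1-p_{s\to t}(1)=\sum_{r=s}^{t-1}p_{s\to r}(\epsilon)\le\sum_{r=s}^{t-1}p_r(\epsilon).$$
For fixed $j$ these intervals are disjoint, so tier $j$ leads at most $2\sum_tp_t(\epsilon)/w_{j+1}$ such rounds. By (3) and Lemma 5(2), the expected switching cost is at most $32K\lambda\Gamma_\pi(\rho)\sum_tp_t(\epsilon)$. ∎

### D.2 Proof of Lemma 7

Let $\delta=\sum_{j\le K}\delta_j$ and $\gamma=\sum_{j=2}^{K+1}\gamma_j=6K\delta$. Lemma 5(1) and (4) give
$$\sum_{j\le K}\sqrt{w_j}\le\tfrac72,\qquad\delta\le7\sqrt{\lambda\eta}\le0.07,\qquad\gamma_j\sqrt d\le w_j\quad(2\le j\le K+1).\tag{7}$$
After step 1 of the algorithm, every $j\le K$ satisfies $\|\mu_t-\mu_{s_j}\|\le\delta_j$ and $t-s_j\le H_j$. In particular, $\|v_t\|\le\delta$ and $\|\mu_t\|\le\delta_1\le\frac12$.

**Step 1: The target moves little between refreshes.** Fix $j\le K$ and let $s=s_j$. Lemma 3 gives $|\log(p_t/p_s)|\le3\eta H_j=\frac38\sqrt{w_j}$, and hence
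$$|p_t-p_s|\le\tfrac12\sqrt{w_j}\,p_s.$$
Taking $j=1$ shows that $\frac12p\le p_t\le\frac32p$ throughout the epoch.

Let $\Sigma_t$ be the covariance matrix of $\phi$ under $p_t$. Since $\operatorname{Var}X=\min_x\mathbb E(X-x)^2$, multiplicative comparisons between distributions carry over to their covariance matrices. In operator norm, therefore,
$$\|\Sigma_t\|\le\tfrac32,\qquad\|\Sigma_t-\Sigma_s\|\le\tfrac34\sqrt{w_j}.$$

The tiers $l\ge j$ were all refreshed in round $s$, and no tier $l\le j$ has been refreshed since. Thus
$$v_t-v_s=j(\mu_t-\mu_s)+\sum_{l=j+1}^K(\mu_t-\mu_{s_l}),$$
which has norm at most $K\delta_j$. As $y_t=\mu_t+\Sigma_tv_t$,
$$\|y_t-y_{s_j}\|\le\delta_j+\tfrac32K\delta_j+\tfrac34\sqrt{w_j}\,\delta\le6K\delta_j=\gamma_{j+1}.\tag{8}$$

**Step 2: Actions are feasible and change only at refreshes.** For $2\le j\le K+1$, apply (8) to tier $j-1$ in round $s_j$. This gives $\|y_{s_j}-y_{s_{j-1}}\|\le\gamma_j$, so $\sigma_j\ge0$. By (7), its mass is
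$$\alpha_j=\gamma_j\,p(\|\phi\|)\le\gamma_j\sqrt d\le w_j.$$
The mass of $\sigma_1$ is $\alpha_1=1-\sum_{j=2}^{K+1}\alpha_j\ge w_1-\rho/2>0$. All actions are therefore well defined and lie in $\mathcal X$.

Since $y_{s_1}=0$ and $p(\phi\phi^\top)=I$,
$$\sigma_1(\phi)=y_t-\sum_{j=2}^{K+1}(y_{s_j}-y_{s_{j-1}})-\gamma\,p(\|\phi\|\phi)=-\gamma\,p(\|\phi\|\phi).$$
Both this vector and $\alpha_1$ are constant on the epoch. As $\phi$ is an affine bijection, $x^1$ is constant on the epoch too. For $2\le j\le K$, the measure $\sigma_j$ changes only when tier $j$ is refreshed, and hence so does $x^j$.

**Step 3: Comparison with the target's loss.** The measure $\sigma_1$ may have a negative part, whose mass we call $\beta$. Pointwise,
$$\sigma_1\ge\Big(\tfrac12-\tfrac32\delta\big(\|\phi\|+\tfrac12\big)-2\gamma\|\phi\|\Big)p\ge\big(\tfrac14-3\gamma\|\phi\|\big)p.$$
Using $(x-\frac14)_+\le x^2$, then (7) and (4), we get
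$$\beta\le9\gamma^2d\le9\cdot42^2K^2d\lambda\eta\le2\rho.$$

We claim that $\alpha_1f_t(x^1)\le\sigma_1(f_t)+2\beta$. If $\beta=0$, this is Jensen's inequality. Otherwise let $z,z^+,z^-$ be the barycenters of $\sigma_1$ and of its positive and negative parts. Then $\alpha_1(z-z^+)=\beta(z^+-z^-)$, with $z^\pm\in\mathcal X$. Projection onto $\mathcal X$ is nonexpansive, so $\alpha_1\|x^1-z^+\|\le\beta$. Since $0\le f_t\le1$,
$$\alpha_1f_t(x^1)\le\alpha_1f_t(z^+)+\beta\le\sigma_1^+(f_t)+\beta\le\sigma_1(f_t)+2\beta .$$

Applying Jensen's inequality to the other tiers, and using $\alpha_{K+1}\le\rho/2$, gives
$$\sum_{j=1}^Kw_jf_t(x^j)\le(\alpha_1+\alpha_{K+1})f_t(x^1)+\sum_{j=2}^K\sigma_j(f_t)\le\tilde p_t(f_t)+5\rho.\tag{9}$$

**Step 4: The bets pay for the moves.** Work in the coordinates $\phi$ of the epoch containing round $t$. Let
$$g_t=\operatorname{Cov}_{p_t}(f_t,\phi),\qquad\Delta_t=p_{t+1}(\phi)-p_t(\phi).$$
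By Cauchy–Schwarz, $\|g_t\|\le1$. Let $\bar\phi$ be the mean of $\phi$ under the uniform distribution on $\mathcal N_J$. By Lemma 3 that distribution is at most $(2/\eta)p$, so $\|\bar\phi\|\le\sqrt{2/\eta}$.

Update (2) gives
$$\Delta_t=-\eta g_t+\xi_t,\qquad\xi_t=\eta^2(\bar\phi-\mu_t+\eta g_t).$$
Thus $\|\xi_t\|\le2\eta^{3/2}$ and $\|\Delta_t\|\le2\eta$. It follows that
$$\tilde p_t(f_t)-p_t(f_t)=\langle v_t,g_t\rangle\le-\frac1\eta\sum_{j=1}^K\langle\mu_t-\mu_{s_j},\Delta_t\rangle+14\sqrt\lambda\,\eta.\tag{10}$$

Fix $j$, and let $I$ be a maximal interval on which $s_j$ is constant. It starts at $s_j$ and lies within one epoch. Expanding the square gives
$$\sum_{t\in I}\langle\mu_t-\mu_{s_j},\Delta_t\rangle=\frac12\Big\|\sum_{t\in I}\Delta_t\Big\|^2-\frac12\sum_{t\in I}\|\Delta_t\|^2 .$$
If $I$ ends because tier $j$ leads by a move, the first term on the right exceeds $\delta_j^2/2=2\lambda\eta w_j$. In every other case it is nonnegative. Let $M_j$ count the rounds that tier $j$ leads by a move. Summing (10) over $t$ yields
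$$\sum_t\tilde p_t(f_t)\le\sum_tp_t(f_t)-\sum_{j=1}^K2\lambda w_jM_j+(2K+14\sqrt\lambda)\eta T.\tag{11}$$

Tier $j$ times out at most $T/H_j$ times. By (3) and (7), the expected switching cost is at most
$$\sum_{j=1}^K2\lambda w_j\Big(M_j+\frac T{H_j}\Big)\le\sum_{j=1}^K2\lambda w_jM_j+56\lambda\eta T.\tag{12}$$

Sum (9) over $t$ and combine it with (11) and (12). The terms in $M_j$ cancel, leaving
$$\mathrm{Cost}\le\sum_tp_t(f_t)+5\rho T+(2K+14\sqrt\lambda+56\lambda)\eta T.$$
By (4), the last term is at most $\rho T$. ∎
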